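# On the Phase Transition of Multi-Layer Basis Pursuit and the Benefit of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Layer Basis Pursuit (ML-BP) places an $\ell_1$ penalty on every layer of a cascade of sparse representations. Its authors observed that the penalties on hidden layers can improve recovery, and left open when they do. We study this question for exact and stable recovery. The dictionaries are Gaussian, conditioned on carrying the signal's representations, and all dimensions grow proportionally at fixed depth, with fewer measurements than the narrowest layer has atoms. For every depth and every choice of weights, success or failure is decided by the sign of an explicit program with four scalar variables per layer. Whenever ordinary Basis Pursuit has a threshold in this range, we give a closed-form necessary and sufficient condition for hidden penalties to lower it. For two layers, this covers the synthetic model in which the question arose.

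We then determine the benefit of depth. Take $L$ layers of width $m$, each with $s=\rho m$ Gaussian non-zeros, $\rho<1$, and dictionaries that amplify the signal as much as a typical vector. Basis Pursuit needs the Donoho–Tanner number of measurements whatever $L$ is. Optimally weighted ML-BP needs $(4+o(1))\,s/((1-\rho)^2L)$, as $L\to\infty$ after $m\to\infty$. In this regime the dictionaries necessarily depend on the signal.

## 1 Introduction

A signal $x\in\mathbb R^n$ follows the multi-layer sparse model [2] if $x=D_1\gamma_1$ and $\gamma_{i-1}=D_i\gamma_i$ for $i=2,\dots,L$, where every $\gamma_i\in\mathbb R^{m_i}$ is sparse. The model was introduced to explain the forward pass of convolutional networks. Aberdam, Sulam and Elad [3] noticed that each zero in a hidden layer is a linear constraint on $\gamma_L$. An estimator that uses all layers at once should therefore need less data than one that uses only the deepest.

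Sulam, Aberdam, Beck and Elad [1] proposed a convex program for this purpose. Write $D_{(i,L)}=D_i\cdots D_L$ and $D_{(L+1,L)}=I$. With a convenient scaling of the weights, their problem reads

$$
(P):\quad \min_\gamma\ \tfrac12\|y-D_{(1,L)}\gamma\|_2^2+\theta R(\gamma),\qquad R(\gamma)=\sum_{i=1}^L\frac{\lambda_i}{\sqrt{m_i}}\|D_{(i+1,L)}\gamma\|_1 .
$$

Ordinary Basis Pursuit (BP) is the case $\lambda=(0,\dots,0,1)$. In an experiment with two Gaussian dictionaries, they found that $\lambda_1>0$ lowered the error. They asked for conditions on the model under which this happens, and for a way to choose the weight.

For one layer, the number of Gaussian measurements that BP needs is known exactly [4]–[6]. For several penalties it is unclear what to expect. Shrinking the signal decreases all norms simultaneously, and Oymak et al. [7] showed that, for familiar norms acting on one vector, this prevents a combination from doing much better than its best term.

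Sampling rates for the analysis and synthesis priors were studied separately in [8], [9]. Exact asymptotics are available for random generative networks [10]–[12], in which the latent vector is drawn independently of the weights. Here the hidden zeros arise by cancellation, so the dictionaries and the signal are dependent. We are not aware of an earlier sharp threshold for $(P)$ with active hidden penalties.

In this work we obtain such a threshold for conditioned Gaussian dictionaries of any depth (Theorem 2.1). We derive from it a criterion for hidden penalties to help (Theorem 2.2). We then show that, for equal layers of unit gain, the optimal threshold decays like $1/L$, and we find the constant (Theorem 3.1). The gain over BP is therefore unbounded.

Our probabilistic tool is Gordon's comparison inequality [13], used as in [5], [14] and applied to several matrices at once, as in [15], [16]. What is new is the reduction of the dependent model to a scalar program, and the solution of that program.

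## 2 Multi-Layer Basis Pursuit with Gaussian Dictionaries

### 2.1 The Model

Let $N\to\infty$ with $L$ fixed, $n/N\to\alpha_0=\alpha$ and $m_i/N\to\alpha_i$. Throughout,
$$0<\alpha<\bar\alpha:=\min_{1\le i\le L}\alpha_i .$$

Fix representations $\gamma_1^\star,\dots,\gamma_L^\star$ with $\|\gamma_i^\star\|_2\to\nu_i>0$. We assume that the empirical law of the entries of $\sqrt{m_i}\,\gamma_i^\star/\|\gamma_i^\star\|_2$ converges weakly to that of a variable $\Gamma_i$, and that the fraction of non-zeros tends to $\rho_i=\mathbb P(\Gamma_i\ne0)>0$. Put $b_i=\mathbb E|\Gamma_i|$. We assume $b_i^2<\rho_i$, which excludes non-zeros of constant magnitude. Gaussian non-zeros have $b_i^2=2\rho_i/\pi$.

The dictionaries are independent and have $\mathcal N(0,1/N)$ entries. For $i\ge2$, $D_i$ is conditioned on $D_i\gamma_i^\star=\gamma_{i-1}^\star$. The matrix $D_1$ is not conditioned, and $x=\gamma_0^\star=D_1\gamma_1^\star$ has norm tending to $\nu_0=\sqrt\alpha\,\nu_1$. The number
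$$\kappa_i=\alpha_{i-1}\nu_i^2/\nu_{i-1}^2\qquad(i\ge2)$$
is the squared gain of $D_i$ on a typical vector, divided by its squared gain on the signal. Conditioning only on the *direction* of $D_i\gamma_i^\star$ gives $\kappa_i=1$, which we call unit gain.

For $h\in\mathbb R^{m_L}$, write $h_i=D_{(i+1,L)}h$ and $\|h\|_*=\sum_{i=1}^L\|h_i\|_2$.

### 2.2 The Phase Transition

For $\xi\sim\mathcal N(0,1)$, define
$$
F_i(\tau)=\rho_i\tau^2+\rho_i-b_i^2+(1-\rho_i)\,\mathbb E(\tau|\xi|-1)_+^2,\qquad
\varphi_i(\omega)=\sup_{\tau\ge0}\big[\tau\omega-\sqrt{F_i(\tau)}\big].
$$
Put $\bar\varphi_i=(1-\rho_i)\sqrt{2/\pi}$. The function $\sqrt{F_i}$ is convex, being the Euclidean norm of non-negative convex functions. Moreover, $0\le F_i(\tau)-\tau^2+2\tau\bar\varphi_i\le1$. Hence the derivative of $\sqrt{F_i}$ increases continuously from $0$ to $1$, the function $\varphi_i$ is non-decreasing and continuous on $[0,1]$, and
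$$
\varphi_i(1)=\bar\varphi_i,\qquad \sqrt{F_i(\tau)}\le\tau-\bar\varphi_i+\frac1{2\tau}. \tag{1}
$$

A *feasible point* is a non-zero tuple of non-negative numbers $(r_i,X_i,W_i,Z_i)_{i=1}^L$, with $Z_L=0$, that satisfies
$$
X_i^2+W_i^2+Z_i^2=\alpha_i\omega_i^2r_i^2\quad\text{for some }\omega_i\in[0,1], \tag{2}
$$
$$
r_{i-1}^2-2r_iZ_{i-1}+\alpha_{i-1}r_i^2\le W_i^2, \tag{3}
$$
for $i=1,\dots,L$, where $r_0=Z_0=0$. Its cost at layer $i$ is
$$
c_i=r_i\varphi_i(\omega_i)-b_i\nu_iA_i,\qquad A_i=\sum_{j\le i}X_j/\nu_{j-1}.
$$
The point describes a perturbation that leaves $x$ unchanged. At layer $i$ it removes a multiple $A_i$ of $\gamma_i^\star$ and adds an orthogonal vector of norm $r_i$. For non-zero $\lambda\ge0$, set
$$
\Delta(\alpha,\lambda)=\min\Big\{\sum_i\lambda_ic_i:\ \text{feasible points with }\sum_ir_i=1\Big\}.
$$
Let $\alpha^*(\lambda)$ be the infimum of the $\alpha<\bar\alpha$ with $\Delta>0$, and let it be $\bar\alpha$ if there are none. All proofs are deferred to Section 4.

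**Theorem 2.1.** *In the model of Section 2.1 there are constants $c,C>0$, independent of $N$, such that (i) and (ii) hold with probability tending to one.*

*(i) If $\Delta>0$, then $\gamma_L^\star$ is the unique minimizer of $R$ subject to $D_{(1,L)}\gamma=x$. For every $y$ and $\theta>0$, every solution $\hat\gamma$ of $(P)$ satisfies*
$$\|\hat\gamma-\gamma_L^\star\|_*\le C\big(\theta+\|y-x\|_2^2/\theta\big).$$

*(ii) If $\Delta<0$, then $\gamma_L^\star$ is not such a minimizer. For every $y$ and $\theta>0$, every solution of $(P)$ satisfies $\|\hat\gamma-\gamma_L^\star\|_*\ge c$.*

*(iii) The function $\Delta$ is non-decreasing in $\alpha$ and concave in $\lambda$. If $\alpha^*(\lambda)<\bar\alpha$, then $\Delta<0$ for $\alpha<\alpha^*(\lambda)$ and $\Delta>0$ for $\alpha>\alpha^*(\lambda)$.*

Above the threshold, the choice $\theta=\|y-x\|_2$ gives an error of the order of the noise. Below it, the error stays bounded away from zero at every noise level. Successful weights, when they exist, can be found by maximizing the concave function $\Delta(\alpha,\cdot)$ over the simplex. This requires only the parameters $\alpha_i,\rho_i,b_i,\nu_i$.

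### 2.3 When Do Hidden Penalties Help?

Define $K_1=1$ and
$$K_{i+1}=\kappa_{i+1}\Big(\frac\alpha{\alpha_i}+\Big(1-\frac\alpha{\alpha_i}\Big)K_i\Big).$$
Let $\bar t_i=b_i/\bar\varphi_i$, with $\bar t_i=\infty$ if $\rho_i=1$. For Gaussian non-zeros, $\bar t_i=\sqrt{\rho_i}/(1-\rho_i)$.

**Theorem 2.2.** *Suppose that $\alpha_{\rm BP}:=\alpha^*(0,\dots,0,1)<\bar\alpha$. Then $\alpha_{\rm BP}$ is the unique solution in $(0,\bar\alpha)$ of*
$$
\frac\alpha{\alpha_L}=\min_{\tau>0}\frac{F_L(\tau)+K_Lb_L^2}{\tau^2}. \tag{4}
$$
*At this $\alpha$ and a minimizing $\tau$, set*
$$
T_L=\frac{F_L(\tau)}{b_L^2},\qquad T_i=\frac{\alpha K_i+\alpha_iT_{i+1}/\kappa_{i+1}}{\alpha_i-\alpha},\qquad t_i=\frac{\sqrt{T_i}}{K_i}.
$$
*There are weights with $\alpha^*(\lambda)<\alpha_{\rm BP}$ if and only if $t_i>\bar t_i$ for some $i<L$. In that case it suffices to add to BP a small positive weight on layer $i$.*

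The number $t_i$ is the tangent of the angle between $-\gamma_i^\star$ and the critical perturbation of BP at layer $i$. A hidden penalty helps when this angle is large enough to increase that layer's $\ell_1$ norm. Sparsity of the layer is not sufficient in itself.

With unit gain all $K_i$ equal $1$. Then (4) is the Donoho–Tanner threshold, and
$$
1+t_i^2=(1+t_L^2)\prod_{j=i}^{L-1}\Big(1-\frac{\alpha}{\alpha_j}\Big)^{-1}.
$$
For bounded widths, the tangent thus grows geometrically with the distance from the deepest layer. This is how depth weakens the obstruction of [7].

### 2.4 The Synthetic Two-Layer Model

The experiment in [1] samples its signals as in [3]. One draws a Gaussian $D_2$, and chooses a support of size $s_2$ for $\gamma_2^\star$ and $\ell_1<s_2$ zeros for $\gamma_1^\star$. One then draws $\gamma_2^\star$ from the null space of the corresponding $\ell_1\times s_2$ submatrix $\Phi$. We take this last draw to be isotropic, of unit norm.

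Our theorems cover this procedure when $s_2-\ell_1$ is of order $N$. Indeed, $\gamma_2^\star$ is uniform on the sphere of its support. Given $\gamma_2^\star$, the only difference from our model is that $\Phi\Phi^T$ is Wishart with $s_2$ degrees of freedom rather than $s_2-1$. The likelihood ratio is proportional to $\det(\Phi\Phi^T)^{1/2}$. By Bartlett's decomposition, its second moment is
$$\prod_{k=s_2-\ell_1}^{s_2-1}\frac{k}{(\mathbb E\chi_k)^2}\le\prod_{k=s_2-\ell_1}^{s_2-1}\frac k{k-1/2}=O(1).$$
Events of vanishing probability therefore transfer. Both layers have Gaussian non-zeros, and $\kappa_2=1/\rho_1$.

The proportions in [1] are $m_1:m_2=70:60$, $\rho_1=0.6$ and $\rho_2=0.5$. Evaluating the formulas gives $\alpha_{\rm BP}\approx0.864\,\alpha_2$, $t_1\approx7.1$ and $\bar t_1\approx1.94$. The hidden penalty lowers the threshold, in agreement with the improvement reported there.

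## 3 The Benefit of Depth

We now consider *equal layers*: $\alpha_i=1$ and $\Gamma_i=\Gamma$ for all $i\ge1$, with $\rho<1$. We drop the layer index from $F,\varphi,\bar\varphi,b$, and write $t=b/\bar\varphi$.

**Theorem 3.1.** *For equal layers of unit gain,*
$$
\lim_{L\to\infty}\ L\cdot\inf_\lambda\alpha^*(\lambda)=4t^2,
$$
*whereas $\alpha_{\rm BP}=\min_\tau(F(\tau)+b^2)/\tau^2>\rho$ for every $L$.*

For Gaussian non-zeros, the optimal number of measurements is asymptotic to $4s/((1-\rho)^2L)$. A sufficiently deep model is thus recovered exactly from far fewer measurements than any one layer has non-zeros. The proof constructs the weights by a recursion from the deepest layer upwards.

Two restrictions are essential. Let $d=\alpha_L-\sum_{i=1}^L\alpha_i(1-\rho_i)$, the normalized dimension of the model subspaces in [3]. Unconditioned Gaussian dictionaries carry no such signals when $d<0$. This is the case in Theorem 3.1 for large $L$, so that theorem concerns dictionaries adapted to the signal. The next result shows that the threshold cannot vanish when $d$ stays positive, or when the dictionaries attenuate the signal.

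**Proposition 3.2.** *Let $\lambda$ be arbitrary.*

*(a) Put $\delta_i^\perp=\inf_\tau F_i(\tau)/\tau^2$, which exceeds $\rho_i$ whenever $\rho_i<1$. Then*
$$\alpha^*(\lambda)\ge\min\Big\{\bar\alpha,\ d+\sum_i\alpha_i(\delta_i^\perp-\rho_i)\Big\}.$$

*(b) For equal layers with all $\kappa_i=\kappa>1$, we have $\alpha^*(\lambda)\ge(1-1/\kappa)\,t^2/(1+t^2)$ at every depth.*

## 4 Proofs of Main Theorems

Unsubscripted norms are Euclidean. Constants may depend on the limiting parameters, on $\lambda$ and on $L$.

### 4.1 Proof of Theorem 2.1

**Separating the signal direction.** Let $P_i$ project onto $(\gamma_i^\star)^\perp$. After conditioning also on $x$, we have for all $i\ge1$
$$
D_i=\frac{\gamma_{i-1}^\star\gamma_i^{\star T}}{\|\gamma_i^\star\|^2}+\frac{G_iP_i}{\sqrt N},
$$
with independent standard Gaussian matrices $G_i$.

With probability tending to one, all $\|D_i\|$ are bounded and the $n$-th singular value of $D_{(1,L)}$ is bounded below. For the second claim, note that $\|D_i^Tu\|\ge\|P_iG_i^Tu\|/\sqrt N$. The range of $D_{i-1}^T\cdots D_1^T$ has dimension at most $n$ and is independent of $G_i$. Since $\alpha<\alpha_i$, the right side is at least $c\|u\|$ on that range. Consequently,
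$$
\text{every }h\text{ has some }h'\text{ with }h_0'=0\text{ and }\|h-h'\|_*\le C\|h_0\|. \tag{5}
$$

Write $h_i=-a_i\gamma_i^\star+v_i$ with $v_i\perp\gamma_i^\star$. Let $g_i=G_i^T\gamma_{i-1}^\star/\|\gamma_{i-1}^\star\|$, a standard Gaussian vector independent of $P_{i-1}G_i$. The relations $h_{i-1}=D_ih_i$ and $h_0=0$ become
$$
v_{i-1}=\frac{P_{i-1}G_iv_i}{\sqrt N},\qquad v_0=0,\qquad a_i=\sum_{j\le i}\frac{\langle g_j,v_j\rangle}{\sqrt N\,\|\gamma_{j-1}^\star\|}. \tag{6}
$$
Let $S_i=P_i\,\partial\|\gamma_i^\star\|_1$ and $f_i(v)=m_i^{-1/2}\max_{s\in S_i}\langle s,v\rangle$. The directional derivative $R'(h)$ of $R$ at $\gamma_L^\star$ equals
$$
J(v)=\sum_i\lambda_i\Big[f_i(v_i)-a_i\|\gamma_i^\star\|_1/\sqrt{m_i}\Big].
$$
We use the last formula in (6) to define $a_i$, and hence the convex function $J$, for arbitrary $v=(v_1,\dots,v_L)$.

**Gaussian comparison.** For $u_{i-1}\perp\gamma_{i-1}^\star$, and independent standard Gaussian vectors $k_i$ and $z_{i-1}$, let
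$$
\Psi=J(v)+\sum_i\Big[\frac{u_{i-1}^TG_iv_i}{\sqrt N}-\langle u_{i-1},v_{i-1}\rangle\Big],
$$
$$
\tilde\Psi=J(v)+\sum_i\Big[\frac{\|v_i\|\langle z_{i-1},u_{i-1}\rangle-\|u_{i-1}\|\langle k_i,v_i\rangle}{\sqrt N}-\langle u_{i-1},v_{i-1}\rangle\Big].
$$

Gordon's inequality [13] states the following for centered Gaussian processes $U_{vu}$ and $V_{vu}$ on a finite set. Suppose their covariances agree at pairs of indices with the same $v$, and that of $U$ is at least that of $V$ at all other pairs. Then, for every deterministic $\psi$ and every $\beta$,
$$\mathbb P\big(\min_v\max_u(U+\psi)<\beta\big)\le\mathbb P\big(\min_v\max_u(V+\psi)<\beta\big).$$
It extends to continuous processes on compact sets by approximation.

Condition on the $g_i$, and add to $\Psi$ the terms $\eta_i\|u_{i-1}\|\|v_i\|/\sqrt N$, with independent standard normal $\eta_i$. The covariance of the resulting process, minus that of $\tilde\Psi$, is
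$$
\frac1N\sum_i\big(\|v_i\|\|v_i'\|-\langle v_i,v_i'\rangle\big)\big(\|u_{i-1}\|\|u_{i-1}'\|-\langle u_{i-1},u_{i-1}'\rangle\big).
$$
This is non-negative, and it vanishes if $v=v'$ or $u=u'$. Restricting to the event that all $\eta_i\le0$ gives, on any product of compact sets,
$$
\mathbb P(\min_v\max_u\Psi<\beta)\le2^L\,\mathbb P(\min_v\max_u\tilde\Psi<\beta). \tag{7}
$$
Exchanging the roles of $u$ and $v$ and negating gives
$$
\mathbb P(\max_u\min_v\Psi>\beta)\le2^L\,\mathbb P(\max_u\min_v\tilde\Psi>\beta). \tag{8}
$$
We let each $u_{i-1}$ range over the ball of radius $M$. Then
$$
\max_u\tilde\Psi=J(v)+M\sum_i\Big(\Big\|v_{i-1}-\frac{\|v_i\|}{\sqrt N}P_{i-1}z_{i-1}\Big\|-\frac{\langle k_i,v_i\rangle}{\sqrt N}\Big)_+. \tag{9}
$$

**One layer.** The elements of $S_i$ share a fixed part on the support, of squared norm $m_i(\rho_i-b_i^2+o(1))$. Off the support they range over a cube. For a standard Gaussian vector $\zeta$, the law of large numbers therefore gives
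$$\operatorname{dist}^2(\tau\zeta,S_i)/m_i\to F_i(\tau).$$
For fixed $\tau$, the convergence is uniform over the unit linear combinations $\zeta$ of $g_i,k_i,z_i$, by a finite net of the coefficient sphere.

Associate with $v$ the numbers
$$
r_i=\|v_i\|,\qquad (X_i,W_i,Z_i)=N^{-1/2}\big(\langle g_i,v_i\rangle,\langle k_i,v_i\rangle,\langle z_i,v_i\rangle\big),
$$
with $Z_L=0$. Choose $\zeta$ with coefficients proportional to $(X_i,W_i,Z_i)$. Uniformly over bounded $v$, we obtain
$$X_i^2+W_i^2+Z_i^2\le\alpha_ir_i^2+o(1)$$
and, for each fixed $\tau$,
$$
f_i(v_i)\ge\frac{\tau\langle\zeta,v_i\rangle-r_i\operatorname{dist}(\tau\zeta,S_i)}{\sqrt{m_i}}
=\tau\sqrt{\frac{X_i^2+W_i^2+Z_i^2}{\alpha_i}}-r_i\sqrt{F_i(\tau)}-o(1). \tag{10}
$$

Conversely, every tuple satisfying (2) is realized in the limit with $f_i(v_i)\to r_i\varphi_i(\omega_i)$. If $\omega_i<1$, choose $\tau$ with $(\sqrt{F_i})'(\tau)=\omega_i$, and let $e=\tau\zeta-\operatorname{Proj}_{S_i}(\tau\zeta)$. Then
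$$
\|e\|^2/m_i\to F_i(\tau),\qquad\langle\zeta,e\rangle/m_i\to F_i'(\tau)/2,\qquad\max_{s\in S_i}\langle s,e\rangle=\tau\langle\zeta,e\rangle-\|e\|^2 .
$$
The vector $e$ is asymptotically orthogonal to $\gamma_i^\star$ and to the combinations independent of $\zeta$. Hence $v_i=r_iP_ie/\|P_ie\|$ has the required limits. If $\omega_i=1$, use $e=\zeta$.

**Proof of (i).** Apply (7) on the set $\sum_i\|v_i\|=1$, and let $M\to\infty$ at fixed $N$. On the right side we are left with the minimum of $J$ over those $v$ for which all positive parts in (9) vanish.

Squaring these constraints gives (3) up to $o(1)$. Pass to a subsequence on which the preceding limits hold almost surely for all rational $\tau$. Any limit of the associated tuples becomes feasible once $X_i$ and $Z_i$ are replaced by their absolute values. This replacement can only lower the cost. By (10), the minimum is therefore at least $\Delta-o(1)$ in probability.

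If $\Delta>0$, it follows that $R'(h)\ge(\Delta/2)\sum_i\|v_i\|\ge c\|h\|_*$ whenever $h_0=0$. This proves uniqueness. By (5) and the Lipschitz continuity of $R'$,
$$R'(h)\ge c\|h\|_*-C\|h_0\|\qquad\text{for all }h.$$
For $h=\hat\gamma-\gamma_L^\star$, optimality and convexity give
$$\theta R'(h)\le\langle y-x,h_0\rangle-\tfrac12\|h_0\|^2.$$
Hence $c\theta\|h\|_*\le\frac12(\|y-x\|+C\theta)^2$, as required.

**Proof of (ii).** Work on the convex set $\sum_i\|v_i\|\le1$, with $M$ fixed. Realize a minimizer of the scalar program as above. The positive parts in (9) tend to zero, so
$$\max_u\min_v\tilde\Psi\le\min_v\max_u\tilde\Psi\le\Delta+o(1).$$
The function $\Psi$ is convex in $v$ and affine in $u$. By (8) and the minimax theorem, with probability tending to one some $v$ satisfies
$$
J(v)+M\epsilon\le\Delta/2,\qquad \epsilon=\sum_i\big\|v_{i-1}-P_{i-1}G_iv_i/\sqrt N\big\|.
$$
Put $h=-a_L\gamma_L^\star+v_L$. Each $h_i$ is within $C\epsilon$ of $-a_i\gamma_i^\star+v_i$, and $\|h_0\|\le C\epsilon$. Correct $h$ by (5). If $M$ was chosen large enough, the result satisfies $h_0=0$, $\|h\|_*\le C$ and $R'(h)\le\Delta/2$.

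For $\sigma>0$, the coordinates of layer $i$ that change sign along $\gamma_L^\star+\sigma h$ lie in
$$
\{j:0<|\gamma_{ij}^\star|\le\sqrt{\sigma/m_i}\}\ \cup\ \{j:|h_{ij}|>1/\sqrt{\sigma m_i}\}.
$$
Their fraction tends to zero as $N\to\infty$ and then $\sigma\to0$. By Cauchy–Schwarz, a small fixed $\sigma$ gives
$$R(\gamma_L^\star+\sigma h)\le R(\gamma_L^\star)+\sigma\Delta/4.$$
Since $R$ is Lipschitz for $\|\cdot\|_*$, adding $\sigma h$ also decreases $R$ at every point within a fixed distance of $\gamma_L^\star$. It does not change the data term. No such point can solve $(P)$.

**Proof of (iii).** Concavity holds because $\Delta$ is a minimum of linear functions of $\lambda$. Increasing $\alpha$ tightens the constraint $W_1^2\ge\alpha r_1^2$ and increases $\nu_0$, which gives monotonicity.

Suppose $\Delta>0$ for some $\alpha$. Points with $r_1=0$ do not depend on $\alpha$, so they all have positive cost. A point of non-positive cost therefore has $r_1>0$. At any smaller $\alpha$ we may decrease $W_1$ and increase $X_1$, keeping $X_1^2+W_1^2$ fixed, and the cost becomes negative. ∎

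### 4.2 Proof of Theorem 2.2

Put $E_i=X_i^2+W_i^2-\alpha r_i^2$ and $\beta_i=\alpha_i-\alpha$. By (3), $E_1\ge X_1^2$. By (3) and (2),
$$
E_{i+1}-X_{i+1}^2\ \ge\ r_i^2-2r_{i+1}Z_i+\beta_ir_{i+1}^2\ \ge\ r_i^2-Z_i^2/\beta_i\ \ge\ E_i/\beta_i .
$$
Since $A_{i+1}=A_i+X_{i+1}/\nu_i$, induction and Cauchy–Schwarz give
$$
\nu_i^2A_i^2\le K_iE_i/\alpha . \tag{11}
$$

Given $r_L$ and $E_L>0$, equality at $i=L$ forces equality in every step. This means $X_1^2=E_1$ and, for $i<L$,
$$
E_i=\frac{\beta_i^2K_iE_{i+1}}{\alpha+\beta_iK_i},\qquad X_{i+1}^2=E_{i+1}-\frac{E_i}{\beta_i},\qquad Z_i=\beta_ir_{i+1},\qquad r_i^2=\beta_ir_{i+1}^2+\frac{E_i}{\beta_i}. \tag{12}
$$
Conversely, these formulas define a feasible point with $\omega_i=1$ for $i<L$ and equality in (11).

Write $p=\alpha/\alpha_L$, and temporarily omit the index $L$ from $F,\varphi,K,b$. Every feasible point has $r_L>0$, and $E_L=(\alpha_L\omega_L^2-\alpha)r_L^2$. The sign of $\Delta$ for BP is therefore the sign of the minimum, over $\omega\in[\sqrt p,1]$, of
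$$
\psi(\omega)=\varphi(\omega)-b\sqrt{K(\omega^2/p-1)}.
$$
If $\rho_L=1$ then $\psi(1)<0$, contrary to the hypothesis. So $\rho_L<1$, and the right side of (4) has a minimum $p^*<1$, attained at some $\tau$ with $F'(\tau)=2p^*\tau$.

For $p\ge p^*$, minimizing over $\omega$ gives
$$
\psi(\omega)\ge\tau\omega-b\sqrt{K(\omega^2/p-1)}-\sqrt{F(\tau)}\ge\sqrt{p\tau^2-Kb^2}-\sqrt{F(\tau)}.
$$
The second inequality is an equality for only one $\omega$. The last expression is positive for $p>p^*$ and zero for $p=p^*$. At $\omega^*=p^*\tau/\sqrt{F(\tau)}=(\sqrt F)'(\tau)$ we have
$$
\varphi(\omega^*)=Kb^2/\sqrt{F(\tau)}=b\sqrt{K(\omega^{*2}/p^*-1)} .
$$
Thus $\Delta$ has the sign of $p-p^*$. With Theorem 2.1(iii) and continuity in $\alpha$, this proves (4).

At $\alpha_{\rm BP}$ we have shown that $c_L\ge0$ on the feasible set, with equality at a single normalized point. At this point define $t_i=r_i/(\nu_iA_i)$ and $T_i=K_i^2t_i^2=\alpha K_ir_i^2/E_i$. The equation $c_L=0$ gives $t_L=b/\varphi(\omega^*)$, that is, $T_L=F(\tau)/b^2$. Formula (12) gives the stated recursion for $T_i$. For $i<L$,
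$$c_i=\nu_iA_i(t_i\bar\varphi_i-b_i).$$

If $t_i\le\bar t_i$ for all $i<L$, this point has non-positive cost for every $\lambda$. Hence $\alpha^*(\lambda)\ge\alpha_{\rm BP}$.

If $t_i>\bar t_i$, compactness shows that $c_L+\epsilon c_i>0$ on the whole normalized feasible set for small $\epsilon>0$. The constraints are closed and the costs are continuous in $\alpha$, so positivity persists at slightly smaller $\alpha$. ∎

### 4.3 Proof of Theorem 3.1

We may take $\nu_i=1$ for $i\ge1$. Put $\chi=1/(1+t^2)$. The claim about BP follows from Section 4.2 with $K_L=1$.

**Lower bound.** Fix $\eta\in(0,1)$, and define
$$
\frac1{\delta_1}=\frac1\eta+\frac{\chi L}{(2-\eta)^2},\qquad \epsilon_i=1-\sqrt{1-\delta_i},\qquad\delta_{i+1}=\delta_i+\chi\epsilon_i^2 .
$$
As long as $\delta_i\le\eta$, we have $\epsilon_i\le\delta_i/(2-\eta)$, and therefore $1/\delta_{i+1}\ge1/\delta_i-\chi/(2-\eta)^2$. So $\delta_i\le\eta$ for all $i\le L$.

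Set $\alpha=\chi t^2\delta_1$, $r_1=1$, $W_1=\sqrt\alpha$ and $X_1=\sqrt\alpha/t$. For $i<L$, set
$$
Z_i=(1-\epsilon_i)r_i,\quad r_{i+1}=\frac{r_i}{1-\chi t^2\epsilon_i},\quad X_{i+1}=\chi t\epsilon_ir_{i+1},\quad W_{i+1}^2=(\delta_i+\chi^2\epsilon_i^2)r_{i+1}^2 .
$$
Then $X_i^2+W_i^2=\delta_ir_i^2$, so (2) holds. Constraint (3) holds with equality, and induction gives $A_i=r_i/t$. Thus $c_i\le r_i(\bar\varphi-b/t)=0$ for every $i$, and $\alpha^*(\lambda)\ge\alpha$ for every $\lambda$. Finally, $L\alpha\to(2-\eta)^2t^2$, and $\eta$ is arbitrary.

**Certificates.** Put $U_i=\sqrt{X_i^2+W_i^2}$ and $\mu_i=b\sum_{j\ge i}\lambda_j$, and let
$$
C_i=\sum_{j\ge i}\lambda_jr_j\varphi(\omega_j)-\sum_{j>i}\mu_jX_j .
$$
The total cost is $C_1-\mu_1X_1/\sqrt\alpha$.

Call $(\tau,q,\mu)$ a *certificate of depth $k$* if there are weights on the last $k$ layers, with $\lambda_L>0$, such that for $i=L-k+1$,
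$$
\mu_i\le\mu\qquad\text{and}\qquad C_i\ge\tau U_i-qr_i
$$
whenever these layers satisfy (2) and the constraints (3) between them. Certificates may be scaled. They remain valid if $\tau$ is decreased, or if $q$ or $\mu$ is increased. The *rate* of a certificate is $\pi=(q^2+\mu^2)/\tau^2$.

A certificate of depth $L$ proves $\alpha^*(\lambda)\le\pi$. Indeed, for $\alpha>\pi$ the cost is at least
$$
W_1\sqrt{\tau^2-\mu^2/\alpha}-qr_1\ge r_1\big(\sqrt{\alpha\tau^2-\mu^2}-q\big),
$$
which is positive if $r_1>0$. If $r_1=0$, let $j$ be the first layer with $r_j>0$. Then (2) and (3) force $W_j=r_j$ and $X_j=Z_j=0$, and the next constraint (3) forces $j=L$. The cost is then $\lambda_L\bar\varphi r_L>0$.

By the definition of $\varphi$, the triple $(\tau,\sqrt{F(\tau)},b)$ is a certificate of depth one. Its best rate is $\alpha_{\rm BP}<1$.

**Adding a layer.** Let $(\tau,q,\mu)$ be a certificate with $\varsigma^2:=\tau^2-q^2-\mu^2>0$ and $\varsigma>0$. We claim that, for all $w,\ell\ge0$,
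$$
\Big(\varsigma+w,\quad\sqrt{w^2+q^2}-\ell+\frac{\ell^2}{2\bar\varphi^2\varsigma},\quad\mu+t\ell\Big) \tag{13}
$$
is a certificate of one greater depth. The new layer $i$ receives the weight $\lambda_i=\ell/\bar\varphi$.

Constraint (3) reads $W_{i+1}^2\ge(r_{i+1}-Z_i)^2+(r_i^2-Z_i^2)$. Two applications of Cauchy–Schwarz give
$$
C_{i+1}-\mu_{i+1}X_{i+1}\ge\sqrt{\varsigma^2+q^2}\,W_{i+1}-qr_{i+1}\ge\varsigma\sqrt{r_i^2-Z_i^2}-qZ_i .
$$
Since $U_i^2+Z_i^2=\omega_i^2r_i^2$, squaring verifies that
$$\sqrt{r_i^2-Z_i^2}\ge U_i+(1-\omega_i)r_i.$$
With $B=\sqrt{w^2+q^2}$, it follows that
$$
C_i-(\varsigma+w)U_i\ge r_i\big[\lambda_i\varphi(\omega_i)+\varsigma-(\varsigma+B)\omega_i\big].
$$
For $\lambda_i=0$, the bracket is at least $-B$. Otherwise it is at least $\varsigma-\lambda_i\sqrt{F((\varsigma+B)/\lambda_i)}$, and (1) proves the claim.

**Reaching a small rate.** In (13), the choice $\ell=0$, $w=(q^2+\mu^2)/\varsigma$ preserves $\pi$ and $\mu$, and multiplies $\tau$ by $(1-\pi)^{-1/2}$. Repeating it makes $\mu/\tau$ arbitrarily small.

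Suppose the infimum $\pi_0$ of the rates, over all depths, were positive. Then $(1,\sqrt{\pi_0},0)$ would be a limit of certificates. Apply (13) to this triple, with the same choice of $w$ and a small $\ell>0$. Its second entry decreases to first order in $\ell$, while the square of its third entry is $O(\ell^2)$. The resulting rate is below $\pi_0$. By continuity the same holds for nearby certificates, which is a contradiction. Hence arbitrarily small rates occur at finite depth.

**The asymptotic rate.** Put $\beta=1-\chi/2$, and consider the triples
$$
\mathcal T(\epsilon)=\big(1,\ \beta\epsilon,\ t(1-\beta)\epsilon\big).
$$
By the previous step and monotonicity, $\mathcal T(\epsilon)$ is a certificate at some finite depth, for any small $\epsilon>0$.

Apply (13) with $w=\beta\epsilon^2$ and $\ell=\beta(1-\beta)\epsilon^3/2$, and write $\Lambda=\epsilon+\beta\epsilon^3/2$. The second and third entries become at most $\beta\Lambda+O(\epsilon^6)$ and exactly $t(1-\beta)\Lambda$. The first entry becomes
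$$
1+\big[\beta-\tfrac12\beta^2-\tfrac12t^2(1-\beta)^2\big]\epsilon^2+O(\epsilon^4).
$$
Since $\beta-\beta^2-t^2(1-\beta)^2=\chi/4$, rescaling yields $\mathcal T(\epsilon_+)$ with
$$
\epsilon_+=\epsilon\big(1-\chi\epsilon^2/8+O(\epsilon^4)\big),\qquad\text{so that}\qquad\epsilon_+^{-2}=\epsilon^{-2}+\chi/4+O(\epsilon^2).
$$
Iterating up to depth $L-1$ gives $\epsilon^2=(4+o(1))/(\chi L)$.

For the remaining layer, use (13) with $w=0$ and $\ell=\chi\epsilon/2$. This gives
$$\big(1+O(\epsilon^2),\ \chi t^2\epsilon+O(\epsilon^2),\ \chi t\epsilon\big).$$
Its rate is $\chi t^2\epsilon^2(1+o(1))=(4t^2+o(1))/L$. ∎

### 4.4 Proof of Proposition 3.2

(a) We have $\varphi_i(\sqrt{\delta_i^\perp})\le0$, so it suffices to find a feasible point with $X_i=0$ and $\omega_i^2=\delta_i^\perp$. Let
$$w_i^2=\alpha_L-\sum_{j\ge i}\alpha_j(1-\delta_j^\perp).$$
The number $w_1^2$ is the second term in the claimed bound, and we may assume $\alpha\le w_1^2$. Start with $r_L=1$, and put $W_i=w_ir_i$.

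Move towards the first layer. If $w_{i+1}^2\ge\alpha_i$, set layers $1,\dots,i$ to zero and stop. Otherwise take
$$r_i=\sqrt{\alpha_i-w_{i+1}^2}\;r_{i+1},\qquad Z_i=\sqrt{\alpha_i-w_{i+1}^2}\;r_i.$$
Constraints (2) and (3) hold, and all $c_i\le0$.

(b) Let $\alpha$ equal the claimed bound. Take $r_i=\nu_i$, so that $r_{i+1}=\sqrt\kappa\,r_i$, and take $Z_i=r_i/\sqrt\kappa$ for $i<L$. Set $W_1=\sqrt\alpha\,r_1$ and $X_1=W_1/t$. For $i\ge2$, set $W_i^2=(1-1/\kappa)r_i^2$ and $X_i=0$. This point is feasible and has $\nu_iA_i=r_i/t$, so all $c_i\le0$. ∎

## 5 Conclusion

For conditioned Gaussian dictionaries, we have located the transition between stable recovery and failure of ML-BP at every depth. When BP has a threshold below the narrowest width, hidden penalties lower it exactly when its critical perturbation exceeds a computable angle in some layer. With equal layers of unit gain, the best threshold is asymptotic to $4t^2/L$, while that of BP does not move.

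Several questions remain open. We have not computed the exact error at a fixed signal-to-noise ratio, and we have not treated convolutional dictionaries. We have connected our model to the sampling procedure of [3] only for two layers. It would also be valuable to know whether the $1/L$ law survives when one set of dictionaries is adapted to many signals.

## References

[1] J. Sulam, A. Aberdam, A. Beck and M. Elad, "On multi-layer basis pursuit, efficient algorithms and convolutional neural networks," arXiv:1806.00701.

[2] V. Papyan, Y. Romano and M. Elad, "Convolutional neural networks analyzed via convolutional sparse coding," *J. Mach. Learn. Res.*, 2017.

[3] A. Aberdam, J. Sulam and M. Elad, "Multi-layer sparse coding: the holistic way," arXiv:1804.09788.

[4] D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

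[5] M. Stojnic, "Various thresholds for $\ell_1$-optimization in compressed sensing," arXiv:0907.3666.

[6] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[7] S. Oymak, A. Jalali, M. Fazel, Y. Eldar and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, 2015.

[8] M. Genzel, G. Kutyniok and M. März, "$\ell^1$-analysis minimization and generalized (co-)sparsity: when does recovery succeed?" arXiv:1710.04952.

[9] M. März, C. Boyer, J. Kahn and P. Weiss, "Sampling rates for $\ell^1$-synthesis," arXiv:2004.07175.

[10] A. Manoel, F. Krzakala, M. Mézard and L. Zdeborová, "Multi-layer generalized linear estimation," arXiv:1701.06981.

[11] B. Aubin, B. Loureiro, A. Baker, F. Krzakala and L. Zdeborová, "Exact asymptotics for phase retrieval and compressed sensing with random generative priors," arXiv:1912.02008.

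[12] P. Pandit, M. Sahraee, S. Rangan and A. Fletcher, "Asymptotics of MAP inference in deep networks," *ISIT*, 2019.

[13] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[14] C. Thrampoulidis, S. Oymak and B. Hassibi, "Regularized linear regression: a precise analysis of the estimation error," *COLT*, 2015.

[15] D. Bosch, A. Panahi and B. Hassibi, "Precise asymptotic analysis of deep random feature models," *COLT*, 2023.

[16] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma and B. Hassibi, "A novel Gaussian min-max theorem and its applications," preprint, 2024.
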